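# Latent factor recovery and inference in metabolomics with few samples and unspecified missingness mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metabolomic data are confounded by latent factors, and whether an intensity is recorded depends on its value. Methods that address both problems fit a parametric missingness mechanism to each metabolite, and therefore need many samples. We show that the mechanisms need not be estimated, or even modeled. Let each of $p$ metabolites follow an exponential family with its own unknown baseline density, as in the Gaussian linear model. Let each have its own mechanism, which may be anything that ignores the sample labels. Then $K$ latent factors can be estimated consistently as $p\to\infty$ from any fixed number $n\ge K+2$ of samples, just as with complete data. For generic factors, the minimax error lies between two rates of the form $p^{-1/2+\epsilon_n}$ with $\epsilon_n=n^{-\Theta(n)}$. The cost of the missing data in the exponent is thus factorially small, but never zero. The estimator is an explicit spectral method. It yields valid tests and confidence sets for sparse covariate effects, for $n$ ranging from a constant to nearly $p$.

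## 1. Introduction

Untargeted mass spectrometry measures thousands of metabolites or peptides at once, often in no more than a few dozen samples. Two features of these data make it hard to relate intensities to a phenotype. First, unrecorded technical and biological factors act on many metabolites and can confound the comparison. Second, weak signals go undetected, by a mechanism that changes from one metabolite to the next. With complete data, the first problem does not call for many samples: the span of the latent factors can be recovered with $n$ fixed as the number $p$ of features grows [6, 12]. We ask whether this survives the second problem.

The methods designed for both problems need $n\to\infty$. McKennan, Ober and Nicolae [15] assume a mechanism of known shape with two parameters per metabolite. They estimate these parameters using factors extracted from metabolites that are never missing. Zhao et al. [21] specialize to Gaussian errors and prove that a local minimizer of a weighted objective recovers the factor space, possibly for weak factors, with error $o_P(n^{-1/4})$. Their theorem takes $n\asymp p$, treats the mechanisms as known, and requires them to have polynomial tails. Related work on matrix completion lets both dimensions grow [10, 13], or analyzes noise that is independent of the missingness pattern [5]. The fixed-dimensional method of [18] needs many independent observations that share each mechanism. When $n$ is fixed, each metabolite instead brings an infinite-dimensional incidental parameter and at most $n$ observations. Keeping only the complete metabolites does not solve the problem (Section S6).

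We give what is, to our knowledge, the first consistent estimator of the factors in this setting, and establish the following.

(a) The factors are recoverable for every $n\ge K+2$. No model for the mechanisms is needed, and every metabolite may be subject to missingness (Theorem 4.1).

(b) For each $\epsilon>0$, a fixed number of generic samples suffices for the rate $p^{-1/2+\epsilon}$. Up to a logarithm, the same bound holds for every larger $n$, simultaneously for all samples (Theorem 4.2).

(c) For factors with distinct rows, the rate $p^{-1/2}$ is unattainable at any fixed $n$, even with Gaussian errors and smooth increasing mechanisms (Theorem 4.3).

(d) Any procedure that is valid for known factors remains asymptotically valid with the estimated ones, provided the effects are sparse and $n\le p^{1-a}$ for some $a>0$ (Section 5).

Several ingredients have earlier sources. Conditioning on order statistics to remove an unknown baseline and outcome-dependent selection is due to Kalbfleisch [11] and Liang and Qin [14], and is used in [13, 16]. Seeking moment functions that nearly annihilate an incidental parameter is the idea behind projected scores [20] and approximate functional differencing [2, 8]. Localizing near ties appears in [9], and identification without a root-$p$ rate in short panels appears in [4]. The new step is to show that polynomial interpolation over the rearrangements of a nearly tied row removes the baseline and the mechanism, and leaves an ordinary principal components problem.

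Section 2 describes the model and Section 3 outlines the method. Sections 4 and 5 treat factor recovery and inference. All proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, $e_k$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. The pseudo-inverse and adjugate of $A$ are $A^+$ and $\operatorname{adj}A$. The distance $\operatorname{dist}(U,U')$ between subspaces is the norm of the difference of their orthogonal projections.

Let $H_m=\{w\in\mathbb R^m:\mathbf 1^\top w=0\}$. A permutation $\tau$ acts on $w$ by rearranging its coordinates. The set of all $\tau w$ is the *orbit* of $w$, and $\operatorname{avg}_\tau$ is the average over all $m!$ permutations. A function is *symmetric* if it is constant on orbits.

### 2.2. A model for the intensities and the missing data

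Let $y_{gi}$ be the log-intensity of metabolite $g\in[p]$ in sample $i\in[n]$, and let $r_{gi}$ indicate that it is observed. The observed covariates $x_i\in\mathbb R^d$ and latent factors $c_i\in\mathbb R^K$ are the rows of non-random matrices $X$ and $C$. We take $K$ as known and $\operatorname{rank}(\mathbf 1\ C)=K+1$.

The pairs $(y_g,r_g)$ are independent across $g$. The entries of $y_g$ are independent with densities

$$
f_{gi}(y)=h_g(y)\exp\{\theta_{gi}y-\psi_g(\theta_{gi})\},\qquad \theta_{gi}=x_i^\top\beta_g+c_i^\top\ell_g. \tag{2.1}
$$

The baseline $h_g$ is unknown and absorbs the intercept, and $\psi_g$ normalizes the density. This is the semiparametric generalized linear model of [17], with a different baseline for each metabolite. If $h_g$ is the $N(\mu_g,\sigma_g^2)$ density, (2.1) is the linear model of [15, 21] with Gaussian errors, and $\beta_g,\ell_g$ are its coefficients divided by $\sigma_g^2$.

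The only structural requirement on the missing data is that each mechanism be *label-blind*:

$$
\mathbb P(r_g=\tau r\mid y_g=\tau y)=\mathbb P(r_g=r\mid y_g=y)\quad\text{for all } r,\ y \text{ and permutations }\tau. \tag{2.2}
$$

The main example is *self-masking*, in which entries are observed independently with probabilities $\pi_g(y_{gi})$ for an arbitrary function $\pi_g$. This covers the mechanisms of [15] and hard detection limits. Condition (2.2) also permits dependence between samples, such as discarding a metabolite that is missing too often.

**Assumption 2.1.** Models (2.1) and (2.2) hold, and there are constants $B\ge1$ and $\kappa\in(0,1]$ with the following properties.

(i) The quantities $\|x_i\|,\|c_i\|,\|\beta_g\|,\|\ell_g\|$ and $\sup_y f_{gi}(y)$ are at most $B$.

(ii) Some set $\mathcal G\subseteq[p]$ satisfies $p^{-1}\sum_{g\in\mathcal G}\ell_g\ell_g^\top\succeq\kappa I_K$.

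(iii) Each $g\in\mathcal G$ has an interval $I_g$ of length $\kappa$ on which every $f_{gi}$ is at least $\kappa$. For every $S\subseteq[n]$, we have $\mathbb P(r_{g,S}=\mathbf 1\mid y_{g,S})\ge\kappa^{|S|}$ when all entries of $y_{g,S}$ lie in $I_g$.

**Remark 2.1.** Items (ii) and (iii) say that the factors load on a share of metabolites that can be detected somewhere in their range. Neither $\mathcal G$ nor the intervals need to be known. Detection may be impossible outside $I_g$.

Since $C$ is identified only up to an affine map, we measure error by

$$
\Delta(\hat C,C)=\min_{a\in\mathbb R^K,\ A\in\mathbb R^{K\times K}}\ \max_{i\in[n]}\|c_i-a-A\hat c_i\|.
$$

As with complete data [19], sparsity of the effects separates $C$ from $X$. We measure it by $\bar\beta=p^{-1}\sum_g\|\beta_g\|$.

## 3. A road map of the method

Fix a block $S$ of $m$ samples. Let $w_g\in H_m$ and $\theta_g\in H_m$ be the vectors $(y_{gi})_{i\in S}$ and $(\theta_{gi})_{i\in S}$ with their means subtracted. On the event that the whole block is observed, $w_g$ has density

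$$
s_g(w)\exp(\theta_g^\top w),\qquad s_g\text{ symmetric}. \tag{3.1}
$$

The baseline and the mechanism enter only through $s_g$, so conditioning on the orbit of $w_g$ removes them. It does not remove $\ell_g$, which cannot be estimated from $m$ observations. Conditioning further on the sufficient statistic for $\ell_g$ generically leaves no randomness at all.

We therefore turn to metabolites for which $w_g$ is small. For these, $\exp(\theta_g^\top w)$ is nearly a polynomial with quadratic part $w^\top\theta_g\theta_g^\top w/2$. The values of a quadratic on one generic orbit determine its quadratic part up to a multiple of the identity. A suitable matrix-valued function of $w_g$, summed over $g$, consequently has expectation close to

$$
\sum_g a_g\theta_g\theta_g^\top-sI,\qquad a_g\ge0.
$$

The weights $a_g$ and the scalar $s$ are unknown, but they do not affect the leading eigenspace.

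The neglected higher-order terms cause bias. When $\beta_g=0$, they are polynomials in only $K$ linear forms of $w$, whereas the orbit has $m!$ points. A preliminary estimate of the factors lets us cancel these terms up to a degree that grows factorially with $m$.

## 4. Recovering $C$ without estimating the mechanisms

### 4.1. A single block of samples

Fix $J\ge2$, and let $V\in\mathbb R^{m\times K}$ have orthonormal columns in $H_m$. Let $\{E_a\}$ be a basis of the symmetric operators on $H_m$ with trace zero. For $z\in H_m$, the vector $b_V(z)$ lists:

- the constant $1$ and the coordinates of $z$ in a basis of $H_m$;
- the quadratic forms $z^\top E_az/2$;
- all monomials of degrees $3,\dots,J$ in the entries of $V^\top z$.

Define

$$
\Gamma_V(z)=\operatorname{avg}_\tau b_V(\tau z)b_V(\tau z)^\top,\qquad \omega_V(z)=\det\Gamma_V(z),
$$

$$
F_V(z)=\sum_a\big[\operatorname{adj}\Gamma_V(z)\,b_V(z)\big]_aE_a,
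$$

where $[\cdot]_a$ is the coordinate belonging to $E_a$. We write $b_0,\omega_0,F_0$ for the same objects with the higher monomials left out. Since $\Gamma_V$ is constant on orbits, every coefficient vector $\alpha$ satisfies

$$
\operatorname{avg}_\tau F_V(\tau z)\,\alpha^\top b_V(\tau z)=\omega_V(z)\sum_a\alpha_aE_a. \tag{4.1}
$$

Thus $F_V$ extracts the trace-free quadratic part of such a polynomial, with the non-negative weight $\omega_V$.

**Algorithm 4.1.** Let $|S|=m\ge K+2$ and $\rho=\{\log(np)/p\}^{1/(2J+m+1)}$.

1. Keep the metabolites that are observed throughout $S$ and have $\|w_g\|\le\rho$. The sums below run over these metabolites.
2. Let $V^{(0)}$ contain orthonormal eigenvectors for the $K$ largest eigenvalues of the operator $\sum_gF_0(w_g/\rho)$ on $H_m$.
3. For $k=1,\dots,J-2$, obtain $V^{(k)}$ in the same way from $\sum_gF_{V^{(k-1)}}(w_g/\rho)$. Return $V^{(J-2)}$.

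**Theorem 4.1.** *Fix any $n\ge K+2$ and any $C$, and suppose Assumption 2.1 holds. Let $\hat C$ be the output of Algorithm 4.1 with $S=[n]$ and $J=2$. There is a constant $M=M(B,\kappa,C)$ such that, with probability at least $1-M/p$,*

$$
\Delta(\hat C,C)\le M\big\{(\log p/p)^{1/(n+5)}+\bar\beta\big\}.
$$

When $n=K+1$, the columns of $(\mathbf 1\ C)$ span $\mathbb R^n$ and there is nothing to estimate. Theorem 4.1 therefore covers every non-trivial sample size.

### 4.2. Any number of samples

**Algorithm 4.2.** Call the first $m-1$ samples *anchors*.

1. For each $i=m,\dots,n$, run Algorithm 4.1 on $[m-1]\cup\{i\}$. Let $\hat Z_i$ be the anchor rows of the output and $\hat v_i^\top$ its last row.
2. Compute the weights $\hat\gamma_i=\{(\mathbf 1\ \hat Z_i)^\top\}^+(1,\hat v_i^\top)^\top$.
3. Take $\hat c_1,\dots,\hat c_{m-1}$ to be the rows of $\hat Z_m$, and set $\hat c_i=\hat Z_m^\top\hat\gamma_i$ for $i\ge m$.

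For fixed $m$ and $J$, this takes $O(np)$ operations. It does not use $X$, so it is run only once per dataset.

**Theorem 4.2.** *Let $q\ge3$ be an integer, and set*

$$
m=Kq+7,\qquad J=q!+2,\qquad \epsilon=\frac{m+3}{4J+2m+2}<\frac{Kq+10}{4\,q!}.
$$

*There is a closed Lebesgue-null set $\mathcal N\subset\mathbb R^{(m-1)\times K}$ with the following property. If $n\ge m$, the anchor rows of $C$ lie outside $\mathcal N$, and Assumption 2.1 holds, then with probability at least $1-M/p$ the output of Algorithm 4.2 satisfies*

$$
\Delta(\hat C,C)\le M\left[\left\{\frac{\log(np)}{p}\right\}^{1/2-\epsilon}+\bar\beta\right].
$$

*The constant $M$ depends only on $B,\kappa,K,q$ and the anchor rows, and is locally bounded in the latter. In particular, it does not depend on $n$.*

For example, when $K=1$, thirteen samples give an exponent larger than $0.49$. Factors drawn from a density avoid $\mathcal N$ almost surely.

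### 4.3. The parametric rate is unattainable

**Theorem 4.3.** *Fix $n\ge K+2$ and a factor matrix $C^0$ with distinct rows. Let $v$ be a unit vector orthogonal to the columns of $(\mathbf 1\ C^0)$, and put*

$$
\delta=p^{-1/2+1/\{50(n!)^3\}},\qquad C^1=C^0+\delta ve_1^\top.
$$

*Consider all distributions satisfying Assumption 2.1 in which $C\in\{C^0,C^1\}$, $y_{gi}\sim N(c_i^\top\ell_g,1)$, and every mechanism is self-masking with a smooth increasing $\pi_g$. If $B$ is large enough and $\kappa$ small enough, depending only on $C^0$, then for some $c>0$,*

$$
\liminf_{p\to\infty}\ \inf_{\hat C}\ \sup\ \mathbb P\{\Delta(\hat C,C)\ge c\delta\}\ge1/2.
$$

Now fix $K$, let $\bar\beta=0$, and take $q=\lfloor(n-7)/K\rfloor$ in Theorem 4.2. For each fixed $n\ge3K+7$, the minimax error in a neighborhood of almost every $C^0$ lies between $p^{-1/2+\underline\epsilon_n}$ and $p^{-1/2+\overline\epsilon_n}$, up to constants. The two exponents satisfy

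$$
\underline\epsilon_n=n^{-\{3+o(1)\}n},\qquad \overline\epsilon_n=n^{-\{1/K+o(1)\}n}.
$$

## 5. Inference on the coefficients of interest

### 5.1. When $C$ is known

We use the pairwise conditional likelihood of [14]. Fix $g$, let $D=d+K$, and pair sample $2k-1$ with sample $2k$. Let $u_k\in\mathbb R^D$ be row $2k-1$ of $(X\ C)$ minus row $2k$. Set $d_k=|y_{g,2k-1}-y_{g,2k}|$ if both values are observed and this gap is at most $1$, and $d_k=0$ otherwise. For $\vartheta=(\beta,\ell)$, define

$$
\mathsf S(\vartheta)=\sum_kd_ku_k\big\{1(y_{g,2k-1}>y_{g,2k})-\operatorname{expit}(d_ku_k^\top\vartheta)\big\},\qquad \mathsf G=\sum_kd_k^2u_ku_k^\top,
$$

and $T(\vartheta)=\mathsf S(\vartheta)^\top\mathsf G^+\mathsf S(\vartheta)$. We show in Section S5 that

$$
\mathcal R_\alpha(C)=\big\{\beta:\ T(\beta,\ell)<\log(2^{D/2}/\alpha)\text{ for some }\ell\big\}
$$

covers $\beta_g$ with probability at least $1-\alpha$, for every $n$, baseline and label-blind mechanism. Inverting these sets gives a $P$ value for $\beta_g=0$.

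### 5.2. When $C$ is estimated

**Theorem 5.1.** *Suppose Assumption 2.1 holds, $\hat C$ is independent of $(y_g,r_g)$, and $\psi_g''\le B$ within distance $1$ of each $\theta_{gi}$. Condition on a value of $\hat C$ for which $B\sqrt n\,\Delta(\hat C,C)\le\lambda$, where $\lambda\in(0,1)$.*

*(a) There is a law $\mathbb P'$ for $(y_g,r_g)$ that follows (2.1) and (2.2) with factors $\hat C$, the same $\beta_g$ and the same mechanism, such that every event $\mathcal E$ satisfies*

$$
\mathbb P(\mathcal E)\le e^{B\lambda/2}\,\mathbb P'(\mathcal E)^{1-\lambda},\qquad \mathbb P'(\mathcal E)\le e^{B\lambda/2}\,\mathbb P(\mathcal E)^{1-\lambda}.
$$

*In particular, $\mathbb P\{\beta_g\notin\mathcal R_\alpha(\hat C)\}\le e^{B\lambda/2}\alpha^{1-\lambda}$.*

*(b) Suppose also that $g\in\mathcal G$ is self-masking and that $n^{-1}\sum_ku_ku_k^\top\succeq\kappa I_D$ for the true $C$. There is a constant $M=M(B,\kappa,D)$ such that, if $n\ge M\log(2/\alpha)$, then*

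$$
\operatorname{diam}\mathcal R_\alpha(\hat C)\le M\{\log(2/\alpha)/n\}^{1/2}
$$

*except with probability at most $e^{B\lambda/2}\alpha^{1-\lambda}+Me^{-n/M}$.*

Part (a) applies to all events. It therefore transfers both the level and the power of any procedure designed for known factors.

**Corollary 5.1.** *Compute $\hat C$ from one half of the metabolites and analyze the other half. Suppose Assumption 2.1 holds in each half, the bound on $\psi_g''$ holds, and $\sqrt n\,\bar\beta\log p\to0$. Suppose either that $n$ and $C$ are fixed as in Theorem 4.1, or that Theorem 4.2 applies with fixed anchors and $n\le p^{1-a}$ for some $a>2\epsilon$.*

*Then, with probability tending to one, the conditional non-coverage probability of $\mathcal R_\alpha(\hat C)$ is at most $\alpha\{1+o(1)\}$, uniformly in $g$ and $\alpha\ge p^{-2}$. The Benjamini–Hochberg procedure [1] at a fixed level $\alpha$ has false discovery rate at most $\alpha+o(1)$.*

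Apart from the logarithm, the sparsity condition is the one used for complete data in [19].

## 6. Discussion

Unknown metabolite-specific mechanisms do not increase the number of samples needed to identify latent factors. For generic factors, their effect on the exponent of the rate decays factorially with $n$. This holds even though no individual mechanism can be estimated.

The results have limits. Model (2.1) leaves the baseline free, but it does not contain the general additive-error model of [15]. Some restriction is unavoidable, since Section S6 shows that additive errors with arbitrary laws and arbitrary mechanisms need not reveal anything about $C$. In the Gaussian case, our confidence sets concern the effect divided by $\sigma_g^2$, which determines its sign and whether it is zero. We also assume strong factors and exclude detection limits that differ between samples.

Finally, our constants grow rapidly with the block size, and we make no claim about the numerical performance of the algorithms. Practical versions of them, and the exact constant in $\log(1/\epsilon_n)\asymp n\log n$, remain to be found.

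---

# Supplemental material

## S1. Notation and standard inequalities

The positive constants $M$ and $c$ may change from line to line, and never depend on $p$. We use three standard facts.

- **Bernstein's inequality.** A sum of independent, uniformly bounded variables with total variance at most $v$ is within $M(\sqrt{vt}+t)$ of its mean with probability at least $1-2e^{-t}$.
- **Davis–Kahan [7].** Let $\Sigma\succeq0$ have rank $K$ and smallest positive eigenvalue $\lambda_K$, and let $E$ be symmetric. The leading $K$-dimensional eigenspace of $\Sigma+E$ is within $2\|E\|/\lambda_K$ of $\operatorname{Im}\Sigma$.
- **Carbery–Wright [3].** If $W$ is a non-zero polynomial of degree at most $k$ and $Y$ is a standard normal vector, then $\mathbb P\{|W(Y)|\le s\}\le M_Ws^{1/k}$.

## S2. Polynomials on a permutation orbit

Call $U=\operatorname{Im}V$ *$J$-regular* if $\omega_V$ is not identically zero. Equivalently, the entries of $b_V$ are linearly independent as functions on some orbit. This property depends on $V$ only through $U$.

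**Lemma S2.1.** *Let $m\ge3$ and let $z\in H_m$ have distinct entries. A polynomial $Q$ of degree at most two on $H_m$ that vanishes on the orbit of $z$ is a multiple of $\|w\|^2-\|z\|^2$. Consequently $\omega_0(z)>0$, and every subspace is $2$-regular.*

*Proof.* Let $Q_2$ be the quadratic part of $Q$. Permuting three coordinates $i,j,k$ of $z$ gives six distinct points on a circle. The plane of this circle is parallel to $\operatorname{span}(e_i-e_j,e_i-e_k)$. On the circle, $Q$ is a trigonometric polynomial of degree two with six zeros, so it vanishes there. Its restriction to the plane is therefore a multiple of the equation of the circle. Hence $Q_2(e_i-e_j)=Q_2(e_i-e_k)$.

It follows that $Q_2(e_i-e_j)$ has the same value $2a$ for all $i\ne j$. Polarization in the basis $\{e_i-e_m\}$ gives $Q_2(w)=a\|w\|^2$. The affine function $Q-a(\|w\|^2-\|z\|^2)$ vanishes at $z$ and at all its transpositions. These points affinely span $H_m$, so the function is zero.

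A linear combination of the entries of $b_0$ has a trace-free quadratic part. If it vanishes on the orbit, then $a=0$ and the combination is zero. ∎

**Lemma S2.2.** *Let $q,m,J$ be as in Theorem 4.2. There is a closed null set $\mathcal N$ such that, if the first $m-1$ rows of $C_S\in\mathbb R^{m\times K}$ lie outside $\mathcal N$, the centered columns of $C_S$ span a $K$-dimensional $J$-regular subspace. This holds whatever the last row is.*

*Proof.* For a set $R$ of $Kq$ anchors, consider the points $C_R^\top\tau z_R\in\mathbb R^K$, where $\tau$ permutes $R$. Let $\Phi(C_R,z_R)$ be the Gram determinant, over these points, of all monomials of degree less than $q!$.

The polynomial $\Phi$ is not identically zero. To see this, split $R$ into $K$ groups of size $q$, and let the rows in group $k$ be distinct multiples of $e_k$. For generic $z_R$, permuting within groups produces a product grid with $q!$ values in each coordinate. No non-zero polynomial of degree less than $q!$ vanishes on such a grid.

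Let $\mathcal N$ consist of the anchor matrices for which some $K+1$ rows are affinely dependent, or $\Phi(C_R,\cdot)\equiv0$ for some $R$. This is a proper algebraic set. Outside it, choose $z\in H_m$ with distinct entries such that $\Phi(C_R,z_R)\ne0$ for every $R$.

A linear relation among the entries of $b_V$ on the orbit of $z$ can be written as

$$
P(C_S^\top w)=Q(w).
$$

Here $\deg Q\le2$, and $P$ contains only monomials of degrees $3,\dots,J$. Suppose $P\ne0$, and let $P_*$ be its homogeneous part of highest degree.

Choose three disjoint pairs of anchors $(i_l,j_l)$, and let $R$ be the remaining $Kq$ anchors. Start from any point obtained by permuting the coordinates of $z$ in $R$, and take the alternating sum over the eight ways of swapping the pairs. This is a third difference, so it annihilates $Q$. Swapping pair $l$ changes $C_S^\top w$ by

$$
t_l=(z_{j_l}-z_{i_l})(c_{i_l}-c_{j_l}).
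$$

The third difference of $P$ with increments $t_1,t_2,t_3$ therefore vanishes on a translate of $\{C_R^\top\tau z_R\}$. Its degree is at most $J-3<q!$, so it vanishes identically. Taking its highest-degree part gives $\partial_{t_1}\partial_{t_2}\partial_{t_3}P_*=0$.

Since $Kq+6\ge3(K+1)$, we may draw the three pairs from three disjoint sets of $K+1$ anchors. Each $t_l$ then ranges independently over a spanning set of $\mathbb R^K$. All third derivatives of $P_*$ vanish, which contradicts $\deg P_*\ge3$. Thus $P=0$, and Lemma S2.1 shows that the relation is trivial. ∎

## S3. A mathematical justification of Algorithms 4.1 and 4.2

**Lemma S3.1.** *Under Assumption 2.1, representation (3.1) holds. Moreover, $s_g\le M$ on the unit ball for all $g$, and $s_g\ge c$ on the ball of radius $\kappa/4$ for $g\in\mathcal G$. The constants depend only on $B,\kappa,m$.*

*Proof.* Let $\Pi_g(y)=\mathbb P(r_{g,S}=\mathbf 1\mid y_{g,S}=y)$. Apply (2.2) to permutations of $S$ and integrate out $y_{g,S^c}$, which is independent of $y_{g,S}$. This shows that $\Pi_g$ is symmetric. The density of $w_g$ on the event $r_{g,S}=\mathbf 1$ is

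$$
\sqrt m\int\Pi_g(w+a\mathbf 1)\prod_{i\in S}f_{gi}(w_i+a)\,da.
$$

By (2.1), this is $\exp(\theta_g^\top w)$ times a symmetric function. The integral is at most $B^{m-1}$. If $g\in\mathcal G$ and $\|w\|\le\kappa/4$, restricting $a$ to the middle half of $I_g$ bounds it below by $\kappa^{2m+1}/2$. Finally, $\|\theta_g\|\le2B^2\sqrt m$. ∎

**Lemma S3.2.** *Let $\mathcal C$ be a compact set of $m\times K$ matrices whose centered columns span $K$-dimensional $J$-regular subspaces. Suppose Assumption 2.1 holds and $C_S\in\mathcal C$, and let $U$ be its centered column space. With probability at least $1-M/(np)$, the output $\hat V$ of Algorithm 4.1 satisfies*

$$
\operatorname{dist}(\operatorname{Im}\hat V,U)\le M(\rho^{J-1}+\bar\beta),
$$

*where $M$ depends only on $B,\kappa,J$ and $\mathcal C$.*

*Proof.* We may assume that $\rho$ and $\bar\beta$ are below a small constant, since otherwise the bound is trivial. Define

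$$
\hat\Sigma(V)=\frac1{p\rho^{m+1}}\sum_g1(r_{g,S}=\mathbf 1,\ \|w_g\|\le\rho)\,F_V(w_g/\rho).
$$

*Step 1: the random error.* The function $F_V(z)$ is a polynomial in the entries of $V$, whose finitely many coefficients are bounded for $\|z\|\le1$. By Lemma S3.1, each indicator equals one with probability at most $M\rho^{m-1}$. Apply Bernstein's inequality to each coefficient with $t=\log(np)=p\rho^{2J+m+1}$. With probability at least $1-M/(np)$,

$$
\sup_V\|\hat\Sigma(V)-\mathbb E\hat\Sigma(V)\|\le M\frac{(p\rho^{m-1}t)^{1/2}+t}{p\rho^{m+1}}\le M\rho^{J-1}. \tag{S3.1}
$$

The same holds for $F_0$. We work on this event. Because the bound is uniform in $V$, it applies to the data-dependent iterates.

*Step 2: the mean.* For fixed $V$, the symmetry of $s_g$ gives

$$
\mathbb E\hat\Sigma(V)=\frac1{p\rho^2}\sum_g\int_{\|z\|\le1}s_g(\rho z)\operatorname{avg}_\tau\big\{F_V(\tau z)e^{\rho\theta_g^\top\tau z}\big\}\,dz.
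$$

Write $(\theta\theta^\top)_0=\theta\theta^\top-\|\theta\|^2I/(m-1)$ as an operator on $H_m$. For bounded $\theta$ and $\|z\|\le1$, Taylor's theorem gives

$$
e^{\rho\theta^\top z}=\Big\{1+\frac{\rho^2\|\theta\|^2\|z\|^2}{2(m-1)}\Big\}+\rho\theta^\top z+\frac{\rho^2}2z^\top(\theta\theta^\top)_0z+\sum_{j=3}^J\frac{(\rho\theta^\top VV^\top z)^j}{j!}+R,
$$

where $|R|\le M(\rho^3\|\theta-VV^\top\theta\|+\rho^{J+1})$. The term in braces is constant on each orbit. Hence (4.1) applies to everything except $R$, and returns $\rho^2\omega_V(z)(\theta\theta^\top)_0$.

Let $\theta_g^\circ\in U$ be the centered version of $C_S\ell_g$, so that $\|\theta_g-\theta_g^\circ\|\le M\|\beta_g\|$. We obtain, for some scalar $s(V)$,

$$
\Big\|\mathbb E\hat\Sigma(V)+s(V)I-\frac1p\sum_ga_g(V)\theta_g^\circ\theta_g^{\circ\top}\Big\|\le M\big\{\rho\operatorname{dist}(\operatorname{Im}V,U)+\rho^{J-1}+\bar\beta\big\}, \tag{S3.2}
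$$

where

$$
a_g(V)=\int_{\|z\|\le1}\omega_V(z)s_g(\rho z)\,dz\in[0,M].
$$

For $F_0$ we stop the expansion at degree two, and the right side of (S3.2) becomes $M(\rho+\bar\beta)$.

*Step 3: the spectral gap.* The map $V\mapsto\int_{\|z\|\le1}\omega_V$ is continuous. It is positive on the compact set of orthonormal bases of the subspaces arising from $\mathcal C$, so it is bounded below on a neighborhood of that set. By Lemma S3.1, $a_g(V)\ge c$ for all $g\in\mathcal G$ whenever $\operatorname{dist}(\operatorname{Im}V,U)$ is small enough.

By Assumption 2.1(ii), the matrix $p^{-1}\sum_ga_g(V)\theta_g^\circ\theta_g^{\circ\top}$ then has range $U$ and $K$th eigenvalue at least $c$. Lemma S2.1 gives the same conclusion for $F_0$.

*Step 4: the iteration.* Let $\delta_k=\operatorname{dist}(\operatorname{Im}V^{(k)},U)$. Adding a multiple of $I$ does not change eigenspaces. Combining (S3.1), (S3.2) and the Davis–Kahan inequality gives

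$$
\delta_0\le M(\rho+\bar\beta),\qquad \delta_k\le M(\rho\delta_{k-1}+\rho^{J-1}+\bar\beta).
$$

By induction, all iterates stay in the neighborhood required by Step 3, and $\delta_{J-2}\le M(\rho^{J-1}+\bar\beta)$. ∎

*Proof of Theorem 4.1.* By Lemma S2.1, Lemma S3.2 applies with $J=2$ and $\mathcal C=\{C\}$. Projecting the centered columns of $C$ onto $\operatorname{Im}\hat C$ shows that $\Delta(\hat C,C)\le\|C\|\operatorname{dist}(\operatorname{Im}\hat C,U)$. ∎

*Proof of Theorem 4.2.* Let $\mathcal C$ consist of the matrices whose anchor rows lie in a compact neighborhood of the true ones that avoids $\mathcal N$, and whose last row has norm at most $B$. By Lemma S2.2, Lemma S3.2 applies to every block with the same constant.

Put $\delta=\rho^{J-1}+\bar\beta$, and note that $(J-1)/(2J+m+1)=1/2-\epsilon$. Since $\Delta\le B$, we may assume $\delta$ is small. By a union bound, with probability at least $1-M/p$, the output for every block $i$ is within $M\delta$ of an orthonormal basis $V_i$ of its true subspace.

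The rows of $V_i$ are $\mathcal A_i(c_j)$ for an invertible affine map $\mathcal A_i$. The singular values of the centered block are bounded above, and are bounded below by the smallest singular value of the centered anchors. So the coefficients of $\mathcal A_i$ and $\mathcal A_i^{-1}$ are uniformly bounded. If $Z_i$ denotes the anchor rows of $V_i$, the smallest singular value of $(\mathbf 1\ Z_i)$ is therefore at least $c$.

The pseudo-inverse is Lipschitz near such matrices. Hence $\|\hat\gamma_i-\gamma_i\|\le M\delta$, where $\gamma_i$ is computed from $V_i$ and has bounded norm. These weights satisfy $\sum_j\gamma_{ij}=1$ and $\sum_j\gamma_{ij}c_j=c_i$. It follows that $\|\hat c_i-\mathcal A_m(c_i)\|\le M\delta$ for all $i$. Applying $\mathcal A_m^{-1}$ completes the proof. ∎

## S4. The lower bound

Throughout this section, $N=n!$ and constants may depend on $n$ and $C^0$. Let $\pi_0$ be the logistic function and $\phi$ the standard normal density. All $L^r$ norms are taken under the standard normal law, and $|\Lambda|$ is the total variation of a signed measure $\Lambda$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$.

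Call a smooth function $\xi:\mathbb R\to[1/8,3/4]$ *admissible* if $\xi\pi_0$ is increasing. We first show that signed mixtures of such mechanisms can produce any smooth, compactly supported symmetric weight.

**Lemma S4.1.** *Let $k\in[n]$ and $L\ge1$, and let $w$ be a smooth symmetric function supported in $[-2L,2L]^k$. There is a discrete signed measure $\Lambda$ on admissible functions with $|\Lambda|\le Me^{ML}\|w\|_{C^{3k}}$ such that, for $k'=0,\dots,n$,*

$$
\int\prod_{a=1}^{k'}\xi(y_a)\,d\Lambda(\xi)=\begin{cases}w(y)&\text{if }k'=k,\\0&\text{otherwise.}\end{cases}
$$

*Proof.* Let $T_j$, $j\in\mathbb Z$, be the sines and cosines of period $8L$, indexed so that $T_j$ has frequency $|j|$. Put

$$
B_j(y)=c_0e^{-4L}(1+|j|)^{-1}\chi\{y/(2L)\}T_j(y).
$$

Expand $w$ in a Fourier series on $[-4L,4L]^k$, and integrate by parts three times in each variable with non-zero frequency. This gives, on all of $\mathbb R^k$,

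$$
w(y)=\sum_{j\in\mathbb Z^k}\alpha_j\prod_aB_{j_a}(y_a),\qquad \sum_j|\alpha_j|\le Me^{ML}\|w\|_{C^{3k}}.
$$

For fixed $j$ and signs $s\in\{\pm1\}^k$, let $\xi_s=1/2+\sum_as_aB_{j_a}$. If $c_0$ is small, then $\xi_s\in[1/4,3/4]$ and $|\xi_s'|<(1-\pi_0)/4$. Since $(\xi\pi_0)'=\pi_0\{\xi'+\xi(1-\pi_0)\}$, the function $t\xi_s$ is admissible for every $t\in[1/2,1]$. Polarization gives

$$
\frac1{2^kk!}\sum_ss_1\cdots s_k\prod_{a=1}^k\xi_s(y_a)=\operatorname{avg}_\tau\prod_{a=1}^kB_{j_{\tau(a)}}(y_a).
$$

Choose distinct $t_0,\dots,t_n\in[1/2,1]$, and solve the Vandermonde system $\sum_l\nu_lt_l^{k'}=1(k'=k)$ for $k'=0,\dots,n$. Give $t_l\xi_s$ the mass $\nu_l\alpha_js_1\cdots s_k/(2^kk!)$, and sum over $l$, $s$ and $j$. Because $w$ is symmetric, the resulting measure has the stated moments. ∎

A *type* is a pair $(\ell,\xi)$ with $\|\ell\|\le1$ and $\xi$ admissible. It describes a metabolite with law $N(C\ell,I_n)$ and self-masking function $\xi\pi_0$. For a tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct samples and $y\in\mathbb R^k$, put

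$$
E_{\mathbf i}(y;t)=\exp\Big\{\sum_a\big(t_{i_a}y_a-t_{i_a}^2/2\big)\Big\},\qquad \mathsf m_{\mathbf i}(y;\ell,\xi,C)=E_{\mathbf i}(y;C\ell)\prod_a\xi(y_a).
$$

On the event that these samples are all observed, their values have density $\mathsf m_{\mathbf i}(y)\prod_a\pi_0(y_a)\phi(y_a)$.

Let $\mu$ be the uniform distribution on the $K+1$ types with $\ell\in\{0,e_1,\dots,e_K\}$ and $\xi\equiv1/2$. Define

$$
G_{\mathbf i}(y)=\frac{\partial}{\partial s}\int\mathsf m_{\mathbf i}(y;\ell,\xi,C^0+sve_1^\top)\,d\mu\,\Big|_{s=0}.
$$

The next lemma imitates this change in the factors by a change in the distribution of types.

**Lemma S4.2.** *For all small $\eta>0$, there is a signed measure $\Lambda$ on types, with total mass zero and $|\Lambda|\le M\eta^{-4N}$, such that for every $\mathbf i$,*

$$
\Big\|G_{\mathbf i}-\int\mathsf m_{\mathbf i}(\cdot\,;\ell,\xi,C^0)\,d\Lambda\Big\|_{L^2}\le M\eta^{1/(4N^2)}.
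$$

*Proof.* Choose a unit vector $\ell_*$ for which $t=C^0\ell_*$ has distinct entries. Fix $k$, and let $N_k\le N$ be the number of $k$-tuples. Define the square matrix

$$
\mathsf H_{\mathbf ij}(y)=\partial_u^jE_{\mathbf i}(y;ut)\big|_{u=0},\qquad j=0,\dots,N_k-1,
$$

and let $W=\det\mathsf H$. The entry $\mathsf H_{\mathbf ij}$ is a polynomial of degree at most $j$, whose part of degree $j$ is $(\sum_at_{i_a}y_a)^j$. These linear forms are distinct for distinct tuples. The highest-degree part of $W$ is thus a non-zero Vandermonde determinant, and $\deg W\le N^2/2$.

Put $L=\{\log(1/\eta)\}^{3/4}$ and $\zeta(y)=\prod_a\chi(y_a/L)$. With $G=(G_{\mathbf i})$, define

$$
(w_j)_j=\zeta\,\frac{W}{W^2+\eta^2}\,(\operatorname{adj}\mathsf H)\,G.
$$

Permuting $y$ permutes the rows of $\mathsf H$ and the entries of $G$ in the same way. Hence each $w_j$ is symmetric. On the support of $\zeta$, the derivatives of $\mathsf H$ and $G$ of any fixed order are at most $Me^{ML}=\eta^{-o(1)}$. Therefore $\|w_j\|_{C^r}\le\eta^{-r-1-o(1)}$ for each fixed $r$.

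We have $\sum_j\mathsf H_{\mathbf ij}w_j=\zeta W^2(W^2+\eta^2)^{-1}G_{\mathbf i}$. The factor multiplying $G_{\mathbf i}$ lies in $[0,1]$. It is within $\eta$ of one unless $|W|\le\eta^{1/2}$ or $\max_a|y_a|>L$. By the Carbery–Wright inequality and the normal tail bound, this exceptional set has probability at most $M\eta^{1/N^2}$. Since $G_{\mathbf i}\in L^4$,

$$
\Big\|G_{\mathbf i}-\sum_j\mathsf H_{\mathbf ij}w_j\Big\|_{L^2}\le M\eta^{1/(4N^2)}.
$$

Now replace $\partial_u^j$ by the $j$th forward difference quotient with step $\eta^2$. This changes the sum by at most $\eta^{1-o(1)}$ in $L^2$. The quotient is integration against a signed measure on loadings $u\ell_*$, with total variation at most $M\eta^{-2(N-1)}$. Take the product of this measure with the one that Lemma S4.1 assigns to $w_j$, and sum over $j$ and $k$.

By Lemma S4.1, the terms built for one value of $k$ do not affect tuples of other lengths, and the total mass is zero. The total variation is at most $\eta^{-2(N-1)-3n-1-o(1)}\le M\eta^{-4N}$, because $3n\le2N$ for $n\ge3$. ∎

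*Proof of Theorem 4.3.* Take $\eta=\delta^{1/(5N)}$ in Lemma S4.2, so that $\delta|\Lambda|\le M\delta^{1/5}$. Let $\Lambda^\pm$ be the positive and negative parts of $\Lambda$. For large $p$,

$$
\mu_0=(1-\delta|\Lambda|/2)\mu+\delta\Lambda^+,\qquad \mu_1=(1-\delta|\Lambda|/2)\mu+\delta\Lambda^-
$$

are probability measures. Let $P_l$ be the law of one observed row when the factors are $C^l$ and the type is drawn from $\mu_l$. Let $D_{\mathbf i}$ be the average of $\mathsf m_{\mathbf i}$ under $(\mu_1,C^1)$ minus its average under $(\mu_0,C^0)$.

The first two derivatives of $\mathsf m_{\mathbf i}$ in $C$ are bounded in $L^2$, uniformly over types. Therefore

$$
\|D_{\mathbf i}\|_{L^2}\le\delta\Big\|G_{\mathbf i}-\int\mathsf m_{\mathbf i}(\cdot\,;\ell,\xi,C^0)\,d\Lambda\Big\|_{L^2}+M\delta^2(1+|\Lambda|)\le M\delta^{1+1/(20N^3)}.
$$

Consider the event that exactly the samples in $S$ are observed. The type $(0,1/2)$ alone shows that the density of $P_0$ on this event is at least $c\prod_{i\in S}\pi_0(y_i)\phi(y_i)$. By inclusion–exclusion and $\pi_0\le1$, the densities of $P_1$ and $P_0$ on this event differ by at most

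$$
\prod_{i\in S}\pi_0(y_i)\phi(y_i)\sum_{S'\supseteq S}\int|D_{S'}(y_{S'})|\prod_{i\in S'\setminus S}\phi(y_i)\,dy_i,
$$

where $D_\emptyset=0$. Jensen's inequality gives $\chi^2(P_1\|P_0)\le M\delta^{2+a}$ with $a=1/(10N^3)$. Since $\delta=p^{-1/2+a/5}$, we have $p\delta^{2+a}=p^{-a/10+a^2/5}\to0$. The total variation distance between $P_0^{\otimes p}$ and $P_1^{\otimes p}$ therefore tends to zero.

Under either prior, with probability tending to one, each type $(e_k,1/2)$ is drawn at least $p/(2K+2)$ times. Assumption 2.1 then holds with these metabolites as $\mathcal G$.

Finally, the matrix $(\mathbf 1\ \ C^0\ \ C^1e_1)$ has $K+2$ columns and smallest singular value at least $c\delta$. For any $\hat C$, it lies within $\sqrt n\{\Delta(\hat C,C^0)+\Delta(\hat C,C^1)\}$ of a matrix of rank at most $K+1$. Thus $\Delta(\hat C,C^0)+\Delta(\hat C,C^1)\ge c\delta$, and at least one of the two errors is always $c\delta/2$ or more. Since the two mixtures merge in total variation, the probabilities of these two failures sum to at least $1-o(1)$. ∎

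## S5. Justification of the confidence sets

We first verify the coverage claimed in Section 5.1. As in Lemma S3.1, the density of the observed values for a given pattern $r_g$ is a symmetric function times $\exp(\sum_{i:r_{gi}=1}\theta_{gi}y_{gi})$. Condition on the pattern and on the observed values up to swaps within fully observed pairs. The orderings of the pairs with $d_k>0$ are then independent, with probabilities $\operatorname{expit}(d_ku_k^\top\vartheta_0)$, where $\vartheta_0=(\beta_g,\ell_g)$.

Put $Y=(\mathsf G^+)^{1/2}\mathsf S(\vartheta_0)$. Hoeffding's lemma gives $\mathbb E\exp(a^\top Y)\le\exp(\|a\|^2/8)$ for all $a$. For an independent $Z\sim N(0,I_D)$,

$$
\mathbb Ee^{T(\vartheta_0)}=\mathbb Ee^{\sqrt2Z^\top Y}\le\mathbb Ee^{\|Z\|^2/4}=2^{D/2}.
$$

With $t_\alpha=\log(2^{D/2}/\alpha)$, Markov's inequality yields

$$
\mathbb P\{T(\vartheta_0)\ge t_\alpha\}\le\alpha. \tag{S5.1}
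$$

*Proof of Theorem 5.1.* (a) Let $a,A$ attain $\Delta(\hat C,C)$, and set $\theta_i'=x_i^\top\beta_g+(a+A\hat c_i)^\top\ell_g$. Let $\mathbb P'$ have these natural parameters and the true mechanism. After absorbing $a^\top\ell_g$ into the baseline, this is a model with factors $\hat C$. The differences $\varepsilon_i=\theta_{gi}-\theta_i'$ satisfy $\sum_i\varepsilon_i^2\le\lambda^2$.

The mechanism cancels from the likelihood ratio $\mathcal L=d\mathbb P/d\mathbb P'$. Convexity of $\psi_g$ and the bound on $\psi_g''$ give

$$
\log\mathbb E'\mathcal L^{1/\lambda}=\sum_i\Big[\psi_g\Big(\theta_i'+\frac{\varepsilon_i}\lambda\Big)-\psi_g(\theta_i')-\frac{\psi_g(\theta_i'+\varepsilon_i)-\psi_g(\theta_i')}\lambda\Big]\le\frac B2\sum_i\frac{\varepsilon_i^2}{\lambda^2}\le\frac B2.
$$

Hölder's inequality proves the first bound. Exchanging the two laws proves the second. In both cases, all arguments of $\psi_g$ are within distance $1$ of $\theta_{gi}$. The coverage statement follows by applying (S5.1) under $\mathbb P'$.

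(b) We have $\Delta(\hat C,C)\le n^{-1/2}$. For large $n$, the design condition therefore holds with constant $\kappa/2$ when $c_i$ is replaced by $a+A\hat c_i$. In particular $A$ is invertible, so replacing $\hat c_i$ by $a+A\hat c_i$ leaves $\mathcal R_\alpha(\hat C)$ unchanged. Make this replacement. The $u_k$ are now bounded, and $\mathbb P'$ has parameter $\vartheta_0$.

Under self-masking, the $d_k$ are independent. Each satisfies $\mathbb Ed_k^2\ge c$, because with probability at least $c$ the two values are observed in opposite outer quarters of $I_g$. Hoeffding's inequality, applied entrywise, gives $\mathsf G\succeq cnI_D$ except with probability $Me^{-n/M}$. By part (a) and (S5.1), $T(\vartheta_0)<t_\alpha$ except with probability $e^{B\lambda/2}\alpha^{1-\lambda}$.

On these two events, suppose $T(\vartheta_0+sv)<t_\alpha$ for a unit vector $v$ and some $s>0$. The expit function is increasing, and its derivative is bounded below on compact sets. Together with the Cauchy–Schwarz inequality, this gives

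$$
c\min(s,1)\,v^\top\mathsf Gv\le v^\top\{\mathsf S(\vartheta_0)-\mathsf S(\vartheta_0+sv)\}\le2(t_\alpha\,v^\top\mathsf Gv)^{1/2}.
$$

Hence $\min(s,1)\le M(t_\alpha/n)^{1/2}$. The right side is less than one under the stated condition on $n$, so the bound applies to $s$ itself. ∎

*Proof of Corollary 5.1.* By Theorem 4.1 or 4.2, with probability $1-O(1/p)$ we may apply Theorem 5.1 with a non-random $\lambda=o(1/\log p)$. Then $e^{B\lambda/2}\alpha^{-\lambda}=1+o(1)$ uniformly over $\alpha\ge p^{-2}$, which proves the coverage statement.

Given $\hat C$, the $p'$ tested $P$ values $P_g$ are independent. Let $R_g\ge1$ be the number of rejections when $P_g$ is replaced by zero, and note that $R_g$ is conditionally independent of $P_g$. The conditional false discovery rate is

$$
\sum_{g:\beta_g=0}\mathbb E\left\{\frac{1(P_g\le\alpha R_g/p')}{R_g}\,\Big|\,\hat C\right\}\le\alpha\{1+o(1)\},
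$$

because every threshold is at least $\alpha/p'$. The exceptional event contributes $O(1/p)$. ∎

## S6. Two examples

*Complete metabolites do not suffice.* Take $n=3$, $K=1$ and $C=(-2L,-L,L)^\top$. Let $y_g\sim N(C,I_3)$ for all $g$, with a detection limit at zero. Given that a row is complete, its entries are independent with variances at most one. Their means are $(0,0,L)+o(1)$ as $L\to\infty$. The leading eigenvector of the second moment matrix of the centered complete rows therefore tends to the direction $(-1,-1,2)$. The centered factor has direction $(-4,-1,5)$. For every sufficiently large fixed $L$, principal components analysis of the complete metabolites is inconsistent as $p\to\infty$, although Assumption 2.1 holds.

*Additivity alone does not suffice.* Consider $y_{gi}=t_i+e_{gi}$, where $t=C\ell_g$ has distinct entries bounded by $B^2$. Put $a_j=5B^2j$. Let the errors be independent and uniform on $\{a_j-t_j:j\in[n]\}$; their mean can be absorbed into an intercept. Observe a value exactly when it lies in $\{a_1,\dots,a_n\}$. Then the samples are observed independently with probability $1/n$, and sample $i$ always shows the value $a_i$. The law of the observed data does not depend on $C$.
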